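# The Number of ε-Subdifferentials Needed to Certify Approximate Global Optimality in DC Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A feasible point minimizes a difference convex (DC) function $p-f$ under convex constraints exactly when a dual condition holds for every tolerance $\varepsilon\geqslant0$. We determine how many tolerances must be tested to guarantee optimality to within $\eta$. They may depend on $f$, the feasible set and the candidate point, but not on $p$. For 1-Lipschitz $f$ on $\mathbb R^n$ and feasible sets within unit distance of the candidate, the worst-case number has exact order $\eta^{-1/2}$ for $n=1$, $\eta^{-3/4}$ for $n=2$, $\eta^{-1}/\log(2/\eta)$ for $n=3$, and $\eta^{-1}$ for $n\geqslant4$. The same orders govern the approximation of convex bodies in $\mathbb R^{n+1}$ by convex hulls of sections parallel to a given hyperplane. We also treat weakly convex programs, semialgebraic data and convex maximization.

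**Key words:** DC optimization, ε-subdifferential, stopping rule, convex maximization, sections of convex bodies.

## 1. Introduction

Let $p$, $f$ and $g_i$, $i\in I$, be continuous convex functions on a real Banach space $X$, with no restriction on the set $I$. We study the problem

$$(P)\qquad \text{global minimize } p(x)-f(x)\quad\text{subject to } g_i(x)\leqslant0,\ i\in I.$$

Building on a criterion of Hiriart-Urruty [6], Jeyakumar and Glover [7, Theorem 3.2] proved that a feasible point $a$ solves (P) if and only if it passes the following test for every $\varepsilon\geqslant0$.

> $(T_\varepsilon)$ For each $v\in\partial_\varepsilon f(a)$ there are $\gamma\in[0,\varepsilon]$ and $u\in\partial_\gamma p(a)$ such that $\big(v-u,\ (v-u)(a)+\varepsilon-\gamma\big)$ lies in the weak\* closed convex cone generated by $\bigcup_{i}\operatorname{epi}g_i^*$.

They suggest using conditions of this kind as stopping rules. Their Example 3.1 shows that knowledge of $f$ can make many values of $\varepsilon$ redundant. A stopping rule that works through the values one at a time can examine only finitely many. We therefore ask: *how many tolerances $\varepsilon$, chosen as well as possible for the given $f$, guarantee that $a$ is optimal to within $\eta$?*

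Restricted ranges of $\varepsilon$ have been studied in connection with local optimality (see Dür [5]), but we know of no earlier treatment of this question. For Lipschitz $f$ and bounded feasible sets in $\mathbb R^n$, known methods give two upper bounds. A uniform grid uses $O(\eta^{-1})$ tolerances. Polyhedral approximation of $f$, by the theorems of Dudley [4] and Bronshtein and Ivanov [2], uses $O(\eta^{-n/2})$, one for each affine piece. Pirani [12] gives recent bounds of the latter type for cutting-plane models in DC optimization. Neither method improves on $\eta^{-1}$ when $n\geqslant2$.

We show that, when the Lipschitz constant and the radius are normalized to one, the exact worst-case order is

$$\Phi_n(\eta)=\begin{cases}\eta^{-1/2},&n=1,\\ \eta^{-3/4},&n=2,\\ \eta^{-1}/\log(2/\eta),&n=3,\\ \eta^{-1},&n\geqslant4.\end{cases}\tag{1}$$

The case $n=1$ is classical in substance. The other cases are governed by segments pointing towards $a$ on which $f$ is almost affine. The closest earlier work is qualitative. Pavlica and Zajíček related segments on convex surfaces to tangent hyperplanes of DC graphs [11], and proved a Morse–Sard theorem for DC functions of two variables [10]. The logarithm in (1) comes from a sharp finite form of a theorem of Besicovitch and Schoenberg [1] on plane curves.

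Section 2 turns the question into one about intervals. Section 3 proves (1) and then considers special classes of problems and sections of convex bodies. The appendix contains the required estimates for separated sequences.

## 2. ε-Subdifferentials and Sufficient Sets of Tolerances

Write $C$ for the feasible set of (P), $\iota_C$ for its indicator function, and $h=p-f$. The ε-subdifferential $\partial_\varepsilon f(a)$ consists of the continuous linear functionals $v$ with $f(x)-f(a)\geqslant v(x-a)-\varepsilon$ for all $x$. The proof of [7, Theorem 3.2] shows that, for each fixed $\varepsilon$,

$$(T_\varepsilon)\iff \partial_\varepsilon f(a)\subset\partial_\varepsilon(p+\iota_C)(a).$$

DEFINITION 2.1. Let $\eta>0$ and $a\in C$. A finite set $E\subset[0,\infty)$ is *$\eta$-sufficient* for $(f,C,a)$ if, for every continuous convex $p$,

$$(T_\varepsilon)\text{ holds for all }\varepsilon\in E\quad\Longrightarrow\quad h(a)\leqslant\inf_Ch+\eta .$$

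The least size of such a set is denoted by $N(f,C,a;\eta)$.

In proofs we normalize so that $a=0$ and $f(0)=0$. Then $\partial_\varepsilon f(0)=\{v:f^*(v)\leqslant\varepsilon\}$ is the section of $\operatorname{epi}f^*$ at height $\varepsilon$ (compare [7, Lemma 2.1]). This set is nonempty and weak\* compact, and its support function is

$$f'_\varepsilon(y)=\inf_{t>0}\frac{f(ty)+\varepsilon}{t};\tag{2}$$

see [14, Section 2.4]. Define

$$G(y,\varepsilon)=f(y)+\varepsilon-f'_\varepsilon(y)=\sup_{t>0}\Big\{f(y)-\frac{f(ty)}t+\varepsilon\Big(1-\frac1t\Big)\Big\},\tag{3}$$

$$J_\eta(y)=\{\varepsilon\geqslant0:G(y,\varepsilon)\leqslant\eta\}.$$

The test $(T_\varepsilon)$ says that $p(y)-p(0)\geqslant f'_\varepsilon(y)-\varepsilon$ on $C$. Equivalently,

$$h(0)-h(y)\leqslant G(y,\varepsilon)\quad\text{for all }y\in C.\tag{4}$$

LEMMA 2.1. *Let $v\in\partial f(y)$ and $e=f^*(v)=v(y)-f(y)$.*

(i) *The function $G(y,\cdot)$ is nonnegative and convex, and it vanishes at $e$. The set $J_\eta(y)$ is a closed interval containing $[e,e+\eta]$. If $f$ is $L$-Lipschitz, then $0\leqslant e\leqslant2L\|y\|$.*

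(ii) *If $v'\in\partial f(y')$ and $e'=f^*(v')$, then*
$$G(y,e')\leqslant(v-v')(y)-(e-e')\leqslant(v-v')(y-y').$$

(iii) *If $t>0$ and $f(ty)=tv(y)-e$, then $G(y,\varepsilon)\geqslant(\varepsilon-e)(1-1/t)$ for all $\varepsilon\geqslant0$.*

*Proof.* By (3), $G(y,\cdot)$ is a supremum of affine functions, and the one with $t=1$ is zero. Also $e\geqslant-f(0)=0$. For $\varepsilon\geqslant e$ we have $v\in\partial_\varepsilon f(0)$, so $G(y,\varepsilon)\leqslant\varepsilon-e$. Statement (i) follows.

The first inequality in (ii) holds because $v'\in\partial_{e'}f(0)$. The second is the inequality $f(y')\geqslant v(y')-e$. For (iii), use the given $t$ in (3). □

THEOREM 2.1. *A finite set $E$ is $\eta$-sufficient if and only if it meets $J_\eta(y)$ for every $y\in C\setminus\{0\}$. If $f$ is Lipschitz and $C$ is bounded, then $N(f,C,0;\eta)$ is the largest number of pairwise disjoint intervals in this family.*

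*Proof.* If $E$ meets every interval, it is sufficient by (4). Suppose instead that $E$ misses $J_\eta(y)$. Choose $\theta>\eta$ with $\theta\leqslant G(y,\varepsilon)$ for all $\varepsilon\in E$, and a continuous linear functional $\ell$ with $\ell(y)=f(y)-\theta$. Let $p$ be the maximum of $\ell$ and the functions $f'_\varepsilon-\varepsilon$, $\varepsilon\in E$. Then $p$ is continuous and convex, $p(0)=0$, and $(T_\varepsilon)$ holds for all $\varepsilon\in E$. However, $p(y)=f(y)-\theta$, so $h(0)-h(y)=\theta>\eta$.

For the second statement, let $\Lambda$ bound the numbers $e$ of Lemma 2.1 over $y\in C$. Every interval meets $[0,\Lambda]$, so truncation to $[0,\Lambda]$ does not change which pairs intersect. By Lemma 2.1(i), the largest number $\nu$ of disjoint intervals satisfies

$$\nu\leqslant1+\Lambda/\eta.\tag{5}$$

Clearly $\nu$ points are needed. Any finite subfamily is met by $\nu$ points, by the usual greedy argument: take the smallest right endpoint, discard the intervals containing it, and repeat. Compactness of $[0,\Lambda]^\nu$ extends this to the whole family. □

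EXAMPLE 2.1. In [7, Example 3.1], $f(x)=\max\{0,x,2x-1\}$ and $a=1$. At $a$, the three affine pieces lie $1$, $0$ and $0$ below $f(a)$. Hence $E=\{0,1\}$ is $\eta$-sufficient for every $\eta>0$ and every feasible set containing $a$.

## 3. The Number of Tolerances for DC Minimization with Convex Constraints

Give $\mathbb R^n$ the Euclidean norm $|\cdot|$. Let $N_n(\eta)$ be the supremum of $N(f,C,a;\eta)$ over all 1-Lipschitz convex $f$ on $\mathbb R^n$ and all closed convex sets $C$ that contain $a$ and lie in the closed unit ball about $a$. By scaling, the corresponding number for Lipschitz constant $L$ and radius $R$ is $N_n(\eta/(LR))$. Constants implied by $\lesssim$ and $\asymp$ are absolute unless stated otherwise.

We shall compare $N_n$ with a purely metric quantity. Let $S_d(\delta)$ be the greatest length of a sequence $(z_j)$ in $[-1,1]^d$ satisfying

$$|z_j-z_k|^2\geqslant\delta|j-k|\quad\text{for all }j,k.\tag{6}$$

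In particular, $S_0(\delta)=1$.

LEMMA 3.1. *For $0<\delta\leqslant1$,*

$$S_1(\delta)\asymp\delta^{-1/2},\qquad S_2(\delta)\asymp\frac1{\delta\log^2(2/\delta)},\qquad S_3(\delta)\asymp\delta^{-1}.$$

*Consequently $\sqrt{S_{n-1}(\delta)/\delta}\asymp\Phi_n(\delta)$ for $1\leqslant n\leqslant4$.*

*Proof.* This is proved in the appendix. □

The next lemma extracts sequences satisfying (6) from disjoint intervals. It applies Minty's device [9] of adding a point to its subgradient, but only in the directions transverse to the rays from $a$.

LEMMA 3.2. *Let $n\leqslant3$, and let $f$ be convex and 1-Lipschitz on $\mathbb R^n$. Let $y_j=t_j(1,\zeta_j)$, $1\leqslant j\leqslant m$, where $1/2<t_j\leqslant1$ and $\zeta_j\in[-1,1]^{n-1}$. If the intervals $J_\eta(y_j)$ are pairwise disjoint, then*

$$m\leqslant2+32\sqrt{S_{n-1}(\eta/2)/\eta}.$$

*Proof.* Put $S=S_{n-1}(\eta/2)$. Choose $v_j\in\partial f(y_j)$ and set $e_j=f^*(v_j)\in[0,4]$. Number the points so that $e_j$ increases. By Lemma 2.1(i), $e_{j+1}-e_j>\eta$.

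For $1<j<m$ let $w_j=e_{j+1}-e_{j-1}$. The convex function $G(y_j,\cdot)$ vanishes at $e_j$ and exceeds $\eta$ at $e_{j\pm1}$. Lemma 2.1(ii) therefore gives, for every $k$,

$$D_{jk}:=\langle v_j-v_k,y_j\rangle-(e_j-e_k)\geqslant G(y_j,e_k)\geqslant\frac{\eta|e_j-e_k|}{w_j}.\tag{7}$$

Let $\sigma_j=1/t_j\in[1,2)$, and let $\beta_j$ consist of the last $n-1$ coordinates of $v_j$. Put $z_j=(\beta_j+\zeta_j)/2\in[-1,1]^{n-1}$. Expanding the definition of $D_{jk}$, we obtain

$$|z_j-z_k|^2\geqslant\langle\beta_j-\beta_k,\zeta_j-\zeta_k\rangle=\sigma_jD_{jk}+\sigma_kD_{kj}+(\sigma_j-\sigma_k)(e_j-e_k).\tag{8}$$

Consider only the even indices $j$ with $1<j<m$. There are at least $m/2-1$ of them. For $w\in\{2\eta,4\eta,8\eta,\dots\}$, let $A_w$ be the set of those with $w<w_j\leqslant2w$. Their intervals $[e_{j-1},e_{j+1}]$ do not overlap, so $\#A_w\leqslant4/w$.

To bound $\#A_w$ in a second way, retain its first, third, fifth, … members. The values $e_j$ of the retained indices are more than $w$ apart. Divide $[1,2)$ into $2w/\eta$ intervals of length $\eta/(2w)$, and group the retained indices according to the interval containing $\sigma_j$. For $j,k$ in one group, (7) and (8) yield

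$$|z_j-z_k|^2\geqslant\Big(\frac\eta w-\frac\eta{2w}\Big)|e_j-e_k|=\frac\eta2\cdot\frac{|e_j-e_k|}w .$$

Thus each group, renumbered consecutively, satisfies (6) with $\delta=\eta/2$. It follows that $\#A_w\leqslant4wS/\eta$.

Summing two geometric series, split at $w=\sqrt{\eta/S}$, we conclude that

$$\frac m2-1\leqslant\sum_w\min\Big\{\frac4w,\frac{4wS}\eta\Big\}\leqslant16\sqrt{S/\eta}.\qquad\square$$

Conversely, a sequence satisfying (6) produces a function that needs many tolerances.

LEMMA 3.3. *If $1\leqslant n\leqslant4$ and $0<\delta\leqslant1$, then $N_n(10^{-4}\delta)\geqslant\sqrt{S_{n-1}(\delta)/\delta}$.*

*Proof.* Let $S=S_{n-1}(\delta)$, and let $z_0,\dots,z_{S-1}\in[-1,1]^{n-1}$ satisfy (6). Then $(S-1)\delta\leqslant12$, so $S\delta\leqslant13$. Put

$$M=\lceil(S\delta)^{-1/2}\rceil,\qquad\kappa=\frac1{2MS},\qquad s_i=\frac{i+1/2}M\quad(0\leqslant i<M).$$

Note that $1\leqslant M^2S\delta\leqslant22$. Define affine functions of $(s,\zeta)\in\mathbb R\times\mathbb R^{n-1}$ by

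$$L_{ij}(s,\zeta)=s^2-(s-s_i)^2+|\zeta|^2-|\zeta-z_j|^2+\kappa j(s-s_i).$$

We claim that

$$L_{ij}(s,z_j)\geqslant L_{kl}(s,z_j)\quad\text{for all }k,l,\text{ whenever }|s-s_i|\leqslant\frac1{4M}.\tag{9}$$

If $k=i$, the difference of the two sides is at least $(\delta-\kappa/(4M))|j-l|\geqslant0$. If $k\neq i$, put $A=|s-s_k|\geqslant3/(4M)$ and $B=|s-s_i|$. Since $\kappa j$ and $\kappa l$ are at most $1/(2M)$, the difference is at least

$$A^2-B^2-\frac{A+B}{2M}=(A+B)\Big(A-B-\frac1{2M}\Big)\geqslant0 .$$

This proves (9).

Next set

$$e_{ij}=2s_i+\kappa j\in[0,2],\qquad b_{ij}=s_i^2+|z_j|^2+\kappa js_i\in[0,5].$$

The $MS$ numbers $e_{ij}$ are at least $\kappa$ apart, and $e_{00}$ is the smallest. The affine functions

$$\ell_{ij}(t,\xi)=(3e_{ij}-b_{ij})t+2\langle z_j,\xi\rangle-e_{ij}$$

are 7-Lipschitz, and $\ell_{ij}(t,\xi)=tL_{ij}(3-1/t,\xi/t)$ for $t>0$. Let $f=e_{00}+\max_{i,j}\ell_{ij}$, so that $f(0)=0$.

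Put $t_i=1/(3-s_i)\in[1/3,1/2]$ and $y_{ij}=t_i(1,z_j)$. Then $0<|y_{ij}|\leqslant1$. At the point $\tau y_{ij}$, the variable $s=3-1/t$ satisfies $s-s_i=(1-1/\tau)/t_i$. By (9), $f$ therefore agrees with $e_{00}+\ell_{ij}$ at $\tau y_{ij}$ whenever $|1-1/\tau|\leqslant1/(12M)$. Lemma 2.1(iii) gives

$$G(y_{ij},\varepsilon)\geqslant\frac{|\varepsilon-(e_{ij}-e_{00})|}{12M}.$$

The intervals $J_{7\eta}(y_{ij})$ are thus disjoint if $168M\eta<\kappa$, that is, if $336M^2S\eta<1$. This holds for $\eta=10^{-4}\delta$. Applying Theorem 2.1 to $f/7$ on the unit ball, we obtain $N_n(\eta)\geqslant MS\geqslant\sqrt{S/\delta}$. □

THEOREM 3.1. *For all $n\geqslant1$ and $0<\eta\leqslant1$ we have $N_n(\eta)\asymp\Phi_n(\eta)$, where $\Phi_n$ is given by* (1).

*Proof.* For $n\leqslant4$ and $\eta\leqslant10^{-4}$, the lower bound follows from Lemmas 3.1 and 3.3. For larger $\eta$, use $N_n(\eta)\geqslant1$. Adding variables on which $f$ does not depend shows that $N_n\geqslant N_4$ for $n\geqslant4$.

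By (5), $N_n(\eta)\leqslant1+2/\eta$ in every dimension. It remains to prove the upper bound for $n\leqslant3$. By Theorem 2.1, we must bound the size of a set of points $y$ in the unit ball whose intervals $J_\eta(y)$ are disjoint.

For an integer $i\geqslant0$ with $2^i\eta\leqslant1$, consider the points with $2^{-i-1}<\|y\|_\infty\leqslant2^{-i}$. Replace $f$, $y$ and $\eta$ by $2^if(2^{-i}\,\cdot)$, $2^iy$ and $2^i\eta$. This preserves the Lipschitz constant and dilates each interval by $2^i$. Divide the points into $2n$ classes according to the position and sign of a coordinate of largest modulus. After a signed permutation of the coordinates, Lemma 3.2 applies to each class. By Lemma 3.1, there are $\lesssim\Phi_n(2^i\eta)$ such points.

All remaining points have $\|y\|_\infty<\eta$. Their numbers $e$ lie in $[0,4\eta]$ and are more than $\eta$ apart, so there are at most four of them. Finally,

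$$\Phi_n(2^i\eta)\leqslant(1+i)2^{-i/2}\Phi_n(\eta)\quad\text{when }2^i\eta\leqslant1 .$$

Summation over $i$ completes the proof. □

We now examine some particular classes of problems and give a geometric application.

### 3.1. Weakly Convex Programming

For the weakly convex programs of [7, Section 3.1], posed in a Hilbert space, the number of tolerances can be computed exactly.

THEOREM 3.2. *Let $X$ be a Hilbert space, let $f=\frac\rho2\|\cdot\|^2$ with $\rho>0$, and suppose that $R=\sup_{x\in C}\|x-a\|$ is positive and finite. Then*

$$N(f,C,a;\eta)=\big\lceil R\sqrt{\rho/(8\eta)}\,\big\rceil ,$$

*and that many initial terms of the sequence $\eta,9\eta,25\eta,\dots$ form an $\eta$-sufficient set.*

*Proof.* Moving $a$ to the origin changes $f$ by an affine function, and linear terms do not affect (3). Hence

$$G(y,\varepsilon)=\big(\sqrt{\rho/2}\,\|y\|-\sqrt\varepsilon\big)^2 .$$

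By Theorem 2.1, $E$ is sufficient exactly when the intervals $[\sqrt\varepsilon-\sqrt\eta,\sqrt\varepsilon+\sqrt\eta]$, $\varepsilon\in E$, cover $[0,R\sqrt{\rho/2}]$. Both assertions follow. □

Theorem 3.1 concerns the tests attached to the given decomposition $p-f$. If one is willing to change the decomposition, and with it the tests, the order $\eta^{-1/2}$ is available in every Banach space.

THEOREM 3.3. *Let $f$ be 1-Lipschitz on $X$, and let $C$ lie in the closed unit ball about $a$. Add $\|x-a\|^{3/2}$ to both $p$ and $f$, and put $M=\lceil80/\sqrt\eta\,\rceil$. Then the numbers $\varepsilon_k=3(k/M)^4$, $1\leqslant k\leqslant M$, form an $\eta$-sufficient set for the new decomposition.*

*Proof.* Let $r=\|y\|\in(0,1]$, $v\in\partial f(y)$ and $e=f^*(v)+r^{3/2}/2$, so that $e\leqslant3r$. Write $t^{3/2}=\frac32t-\frac12+\psi(t)$. Then $\psi\geqslant0$, and Taylor's formula gives $\psi(t)\geqslant\frac38(t-1)^2/t$ for $t\geqslant1$.

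Let $\widetilde G$ be the function (3) for $f+\|\cdot\|^{3/2}$. Using $f(ty)\geqslant tv(y)-f^*(v)$, we find for $\varepsilon\geqslant e$ that

$$\widetilde G(y,\varepsilon)\leqslant\sup_{t>0}\Big\{(\varepsilon-e)\Big(1-\frac1t\Big)-r^{3/2}\frac{\psi(t)}t\Big\}\leqslant\min\Big\{\varepsilon-e,\ \frac{2(\varepsilon-e)^2}{3r^{3/2}}\Big\}.$$

Take the least $k\geqslant1$ with $\varepsilon_k\geqslant e$. If $k=1$, then $\widetilde G(y,\varepsilon_1)\leqslant3/M^4\leqslant\eta$. Otherwise $r\geqslant e/3\geqslant(k/(2M))^4$ and $\varepsilon_k-e\leqslant12k^3/M^4$. Therefore $\widetilde G(y,\varepsilon_k)\leqslant6144/M^2\leqslant\eta$, and Theorem 2.1 applies. □

### 3.2. Semialgebraic Programming

The functions in Lemma 3.3 acquire more pieces as $\eta$ decreases. For a fixed semialgebraic $f$, such as a convex polynomial, the exponent $1/2$ suffices in every dimension without any change of decomposition. The proof follows a curve of worst points, an idea familiar from Kurdyka's gradient inequality [8].

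THEOREM 3.4. *Let $f:\mathbb R^n\to\mathbb R$ be convex and semialgebraic, and let $C$ be bounded. There is a constant $K$, depending on $f$, $C$ and $a$, such that $N(f,C,a;\eta)\leqslant K\eta^{-1/2}$ for $0<\eta\leqslant1$.*

*Proof.* We use two standard facts [3, Chapters 3 and 6]. First, a semialgebraic family of nonempty sets has a semialgebraic selection. Second, in a semialgebraic family of maps from subsets of $\mathbb R$ to $\mathbb R^n$, each domain splits into a uniformly bounded number of points and intervals on which all coordinates are monotone.

We may enlarge $C$ to a closed ball. Choose $\Lambda$ with $f^*(v)+1\leqslant\Lambda$ for all $v\in\partial f(C)$, and write

$$J_\eta(y)\cap[0,\Lambda]=[\alpha_\eta(y),\beta_\eta(y)].$$

These intervals have length at least $\eta$, and their endpoints are semialgebraic in $(\eta,y)$. For each $s\geqslant0$ such that $Y=\{y\in C:\alpha_\eta(y)\geqslant s\}$ is nonempty, select

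$$y(\eta,s)\in Y\ \text{ with }\ \beta_\eta(y(\eta,s))\leqslant\inf_Y\beta_\eta+\eta,\qquad v(\eta,s)\in\partial f(y(\eta,s)).$$

We make this selection semialgebraic in $(\eta,s)$.

Fix $\eta$. The map $s\mapsto y(\eta,s)+v(\eta,s)$ is bounded independently of $\eta$. By the second fact, its image meets only $O(\eta^{-1/2})$ cubes of a grid whose cubes have diameter $\sqrt\eta$. For each such cube, choose one selected pair $(y',v')$ with $y'+v'$ in the cube, and put $f^*(v')$ into a set $E_0\subset[0,\Lambda]$. If $(y,v)$ is another selected pair belonging to the same cube, Lemma 2.1(ii) gives

$$G(y,f^*(v'))\leqslant\langle v-v',y-y'\rangle\leqslant\tfrac14|(y+v)-(y'+v')|^2\leqslant\eta .$$

So $E_0$ meets the truncated interval of every selected point.

Now let $y\in C$ be arbitrary, and take $s=\alpha_\eta(y)$. The truncated interval of $y(\eta,s)$ lies in $[\alpha_\eta(y),\beta_\eta(y)+\eta]$ and contains some $\varepsilon\in E_0$. Hence $\varepsilon$ or $\varepsilon-\eta$ belongs to $J_\eta(y)$. By Theorem 2.1, the nonnegative elements of $E_0\cup(E_0-\eta)$ form an $\eta$-sufficient set. □

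### 3.3. Convex Global Maximization

From dimension four onwards, the order $\eta^{-1}$ is unavoidable even when $p$ is known to be zero, as in [7, Corollary 3.1]. Moreover, a single function $f$ serves for all small $\eta$.

THEOREM 3.5. *There is a 2-Lipschitz convex function $f$ on $\mathbb R^4$ with the following property. Let $0<\eta\leqslant1/16$, and let $E$ contain fewer than $1/(2000\eta)$ tolerances. Then there is a segment $C=[0,y]$ with $|y|\leqslant2$ such that $(T_\varepsilon)$ holds with $a=0$ and $p=0$ for every $\varepsilon\in E$, although $f(y)>f(0)+\eta$.*

*Proof.* Let $A=[1,1+1/160)$, and let $z$ be the map of Lemma 5.1. For $e=1+s/160\in A$ define the unit vector

$$\omega_e=\Big(\sqrt{1-|z(s)|^2/4},\ z(s)/2\Big).$$

Its first coordinate is at least $\sqrt3/2$, and $|\omega_e-\omega_{e'}|^2\geqslant|e-e'|$. Put

$$\ell_e(x)=e\big(\langle\omega_e,x\rangle-1\big),\qquad f(x)=\max\Big\{-x_1,\ \sup_{e\in A}\ell_e(x)\Big\}.$$

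Then $f$ is convex and 2-Lipschitz, and $f(0)=0$. For $2/3\leqslant r\leqslant2$,

$$\ell_e(r\omega_e)-\ell_{e'}(r\omega_e)=(e-e')(r-1)+\tfrac12e'r|\omega_e-\omega_{e'}|^2\geqslant|e-e'|\big(\tfrac r2-|r-1|\big)\geqslant0 .$$

Also $e(r-1)\geqslant-r\sqrt3/2$ in this range. Thus $f(r\omega_e)=e(r-1)$ there. Taking $t=2/3$ and $t=2$ in (2), we obtain

$$f'_\varepsilon(\omega_e)\leqslant\varepsilon-\tfrac12|\varepsilon-e|.$$

Let $y=(1+2\eta)\omega_e$, so that $f(y)=2\eta e>\eta$. On $C=[0,y]$, the test $(T_\varepsilon)$ is equivalent to $f'_\varepsilon(y)\leqslant\varepsilon$. It can therefore fail only if $|\varepsilon-e|<4\eta\varepsilon$. That inequality forces $\varepsilon<3/2$, and hence $|\varepsilon-e|<6\eta$.

The intervals $(\varepsilon-6\eta,\varepsilon+6\eta)$, $\varepsilon\in E$, have total length less than $1/160$. Any $e\in A$ outside them gives the required segment. □

### 3.4. Parallel Sections of Convex Bodies

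Call the last coordinate in $\mathbb R^d$ the *height*. Let $H_d(\eta)$ be the least $m$ such that every nonempty compact convex subset of the unit ball is within Hausdorff distance $\eta$ of the convex hull of at most $m$ of its horizontal sections. The heights may be adapted to the set.

COROLLARY 3.1. *For $n\geqslant1$ and $0<\eta\leqslant1$ we have $H_{n+1}(\eta)\asymp\Phi_n(\eta)$, with constants depending only on $n$.*

*Proof.* For the lower bound, let $f$ be convex and 1-Lipschitz with $f(0)=0$. The set $K=\{(v,e):f^*(v)\leqslant e\leqslant2\}$ lies in a ball of radius $\sqrt2$. For $|y|\leqslant1$, the maximum of $\langle v,y\rangle-e$ over $K$ is $f(y)$. Its maximum over the section at height $\varepsilon$ is $f(y)-G(y,\varepsilon)$. Sections whose hull is within $\sqrt2\eta$ of $K$ therefore give a $2\eta$-sufficient set. Thus $H_{n+1}(\eta)\geqslant N_n(2\eta)$.

For the upper bound, let $K$ be a compact convex subset of the unit ball that is not horizontal. Translate and stretch it vertically so that its heights fill $[0,2]$. Undoing this map does not increase distances, and the new set has diameter less than 3. For a unit vector $u$, let $I_u$ be the interval of heights of the cap

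$$\{q\in K:\langle u,q\rangle\geqslant\max_K\langle u,\cdot\rangle-\eta\}.$$

Any set of heights meeting every $I_u$ gives the required approximation. As in Theorem 2.1, it suffices to bound the size of a disjoint family of these intervals.

At the cost of a factor $2^{n+1}$, and after reflections, we may assume that all the vectors $u=(\omega,\sigma)$ in the family satisfy $\omega\in\mathbb R^n_+$ and $\sigma\leqslant0$. Each cap contains a homothetic copy of $K$ with ratio $\eta/3$, so $I_u$ has length at least $2\eta/3$. By retaining every third interval, we may also assume that the intervals are more than $\eta$ apart.

Let $b=(1,\dots,1)\in\mathbb R^n$ and

$$f(y)=\max_{(v,e)\in K}\{\langle v+eb,y\rangle-e\}.$$

This function has Lipschitz constant at most $L=1+2\sqrt n$ and vanishes at $0$. Moreover,

$$\partial_\varepsilon f(0)=\{v+eb:(v,e)\in K,\ e\leqslant\varepsilon\}.$$

For $u$ in the family put $y_u=\omega/\|u\|_1$. Then $|y_u|\leqslant1$ and

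$$\langle v+eb,y_u\rangle-e=\langle u,(v,e)\rangle/\|u\|_1 .$$

Let $\eta'=\eta/\sqrt{n+1}$. If $\varepsilon\in J_{\eta'}(y_u)$, then some $(v,e)\in K$ with $e\leqslant\varepsilon$ satisfies

$$\Big(f(y_u)-\frac{\langle u,(v,e)\rangle}{\|u\|_1}\Big)+(\varepsilon-e)\leqslant\eta' .$$

Both summands are nonnegative, so $e\in I_u$ and $\varepsilon\in I_u+[0,\eta]$. The intervals $J_{\eta'}(y_u)$ are therefore disjoint. Allowing for $y_u=0$, there are at most $1+N_n(\eta'/L)$ of them, and Theorem 3.1 finishes the proof. □

## 4. Conclusions and Further Research

For Lipschitz $f$ and bounded feasible sets, we have determined in every dimension the worst-case number of tests $(T_\varepsilon)$ needed to certify $\eta$-optimality uniformly in $p$. Adapting the tolerances to $f$ gains a power of $\eta$ over the uniform grid in dimensions one and two. It gains exactly one logarithm in dimension three, and at most a constant factor thereafter. These results count tolerances only. They say nothing about the cost of a single test, which can itself be large.

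Two questions remain open. First, for convex maximization we have settled the order only when $n\geqslant4$, and knowing that $p=0$ may reduce it in lower dimensions. Second, in dimensions two and three our extremal functions depend on $\eta$. We have not determined the exact growth of $N(f,C,a;\eta)$ that a single function can attain in those dimensions.

## 5. Appendix – Sequences with Square-Root Separation

We now prove Lemma 3.1. The lower bounds use Cantor-type constructions of the kind introduced by Whitney [13].

LEMMA 5.1. *There is a map $z$ from $[0,1)$ to the unit ball of $\mathbb R^3$ such that $|z(s)-z(s')|^2\geqslant|s-s'|/40$ for all $s,s'$.*

*Proof.* Fix a bijection $b:\{0,\dots,7\}\to\{0,1\}^3$ and a base-8 expansion $s=\sum_{l\geqslant1}d_l8^{-l}$ of each $s$. Put $z(s)=\sum_{l\geqslant1}8^{-l/2}b(d_l)$. Since $\sum_{l\geqslant1}8^{-l/2}<0.55$, we have $|z(s)|<1$.

If the expansions of $s$ and $s'$ first differ in place $l$, then $|s-s'|\leqslant8^{1-l}$. Some coordinate of $z(s)-z(s')$ then has modulus at least $0.45\cdot8^{-l/2}$, and the inequality follows. □

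Call a finite sequence in $\mathbb R^2$ *admissible* if $|z_j-z_{j'}|^2\geqslant|j-j'|$ for all $j,j'$.

LEMMA 5.2. *For each $k\geqslant0$, the square $[0,k2^k]^2$ contains an admissible sequence of length $4^k$.*

*Proof.* Fix a bijection $b:\{0,1,2,3\}\to\{0,1\}^2$. For $j=\sum_{l<k}d_l4^l$ put $z_j=\sum_{l<k}(l+2)2^lb(d_l)$. Since $\sum_{i<l}(i+2)2^i=l2^l$, the points lie in the stated square. If $l$ is the highest place in which $j$ and $j'$ differ, the same identity gives $|z_j-z_{j'}|\geqslant2^{l+1}>\sqrt{|j-j'|}$. □

Besicovitch and Schoenberg [1] showed that no continuous curve $z:[0,1]\to\mathbb R^2$ satisfies $|z(s)-z(s')|^2\geqslant|s-s'|$ for all $s,s'$. The next lemma quantifies this obstruction and shows that Lemma 5.2 is optimal up to a constant.

LEMMA 5.3. *If $z_0,\dots,z_{4^k-1}$ is admissible, then the union of the open discs of radius $2^k$ about these points has area at least $4^k(k+1)^2/496^2$.*

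*Proof.* Let $4^k\alpha_k$ be the infimum of this area over all admissible sequences of length $4^k$. Thus $\alpha_0=\pi$. We shall prove that

$$\sum_{l<k}\sqrt{\alpha_l}\leqslant124\,\alpha_k\qquad(k\geqslant1).\tag{10}$$

The bound $\sqrt{\alpha_k}\geqslant(k+1)/496$ then follows by induction, because $\sum_{l<k}(l+1)\geqslant(k+1)^2/4$.

Fix an admissible sequence of length $4^k$, and define

$$d(x)=\min_j|x-z_j|,\qquad u(x)=\min_j\big(j+2|x-z_j|^2\big).$$

For all $i$ and $j$ we have $j-i\leqslant|z_i-z_j|^2\leqslant2|x-z_i|^2+2|x-z_j|^2$. Hence

$$|u(x)-j|\leqslant2|x-z_j|^2\quad\text{for every }j.\tag{11}$$

Suppose that $i$ attains the minimum defining $u(x)$ and that $j$ attains the minimum defining $d(x)$. With $\rho=|x-z_i|$ we have

$$2\rho^2-2d(x)^2\leqslant j-i\leqslant(\rho+d(x))^2,$$

so $\rho\leqslant3d(x)$. Therefore

$$|\nabla u|\leqslant12d\quad\text{almost everywhere.}\tag{12}$$

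Now fix $0\leqslant l<k$ and put $r=2^l$. For $0\leqslant i<4^{k-l}$, let $U_i$ be the union of the open discs of radius $r$ about the points $z_j$ with $ir^2\leqslant j<(i+1)r^2$. These points form an admissible sequence of length $4^l$, so $U_i$ has area at least $\alpha_lr^2$.

Let $\chi$ equal 1 on $[-2,3]$, vanish outside $(-3,4)$, and interpolate linearly in between. Let $\psi$ equal 1 on $[0,1]$, vanish on $[2,\infty)$, and be affine on $[1,2]$. The function

$$\varphi_i=\chi(u/r^2-i)\,\psi(d/r)$$

is Lipschitz with compact support, and it equals 1 on $U_i$ by (11). At a noninteger $t$, at most two of the numbers $\chi'(t-i)$ and at most seven of the numbers $\chi(t-i)$ are nonzero. The level sets of $u$ are null, so (12) gives, almost everywhere,

$$\sum_i|\nabla\varphi_i|\leqslant\frac{24d}{r^2}\mathbf 1_{\{d<2r\}}+\frac7r\mathbf 1_{\{r\leqslant d<2r\}}\leqslant\frac{31d}{r^2}\mathbf 1_{\{d<2r\}}.$$

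The planar Gagliardo–Nirenberg inequality states that $\|\varphi\|_{L^2}\leqslant\|\nabla\varphi\|_{L^1}$ for compactly supported Lipschitz $\varphi$. It gives $r\sqrt{\alpha_l}\leqslant\|\nabla\varphi_i\|_{L^1}$. Summing over $i$ and multiplying by $r$, we find

$$4^k\sqrt{\alpha_l}\leqslant31\int_{\{d<2^{l+1}\}}\frac{d(x)}{2^l}\,dx .$$

Finally, sum over $l<k$. At each $x$, the contributing terms $d(x)/2^l$ are less than 2 and form a geometric progression with ratio $1/2$. Their sum is at most 4, and it vanishes unless $d(x)<2^k$. Thus

$$4^k\sum_{l<k}\sqrt{\alpha_l}\leqslant124\operatorname{area}\{d<2^k\}.$$

Taking the infimum over admissible sequences proves (10). □

*Proof of Lemma 3.1.* For $d=1$, points satisfying (6) are at least $\sqrt\delta$ apart, and an arithmetic progression with this step satisfies (6). So $S_1(\delta)\asymp\delta^{-1/2}$.

Comparing the first and last terms of a sequence gives $S_d(\delta)\leqslant1+4d/\delta$. For $d=3$, the points $z(40\delta j)$, $0\leqslant j<1/(40\delta)$, from Lemma 5.1 give a matching lower bound.

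For $d=2$, Lemma 5.2 shows that $S_2(\delta)\geqslant4^k$ whenever $\delta k^24^k\leqslant1$. Taking the largest such $k$ gives the lower bound.

For the upper bound, let $S=S_2(\delta)\leqslant9/\delta$, and choose $k$ with $4^k\leqslant S<4^{k+1}$. Multiply the first $4^k$ terms of a longest sequence by $\delta^{-1/2}$. The result is admissible, and the discs of Lemma 5.3 lie in a square of side $8\delta^{-1/2}$. Hence $S\log^2(2S)\lesssim1/\delta$.

If $S\geqslant\delta^{-1/2}$, then $\log(2S)\geqslant\frac12\log(2/\delta)$, and the required bound follows. Otherwise $S<\delta^{-1/2}\lesssim\delta^{-1}\log^{-2}(2/\delta)$. □
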